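\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathcal{H}^{p,q}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\dd}{\mathbf{d}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Necessary and sufficient conditions on deterministic time advances for the well-posedness of anticipated backward stochastic Volterra integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In [B. Yang, T. Guo, arXiv:2501.14263] anticipated backward stochastic Volterra integral equations with Lipschitz generators were shown to be well posed in $L^2$ when the advanced times map Lebesgue measure to measures with bounded densities. We replace this hypothesis by a necessary and sufficient one. Let $1<p,q<\infty$, and let the advances be deterministic, either pointwise or distributed with bounded mass. We prove that there is a unique adapted M-solution in $L^p(\Omega;L^q)$, for all Lipschitz generators and all admissible data, if and only if the occupation measures of the advances have densities satisfying two Hardy-type inequalities and one square integrability condition. No smallness on short intervals is needed. For the equation of Yang and Guo the criterion requires $q\le2$, and it is an explicit integral test when the advanced times are absolutely continuous and piecewise monotone. As an application, we obtain the duality principle for linear stochastic Volterra equations with bounded coefficients and average delay.
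\end{abstract}

\end{frontmatter}

\section{Introduction and motivation}\label{sec1}

Nonlinear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng \cite{PP}. To describe the adjoint of a delay equation, Peng and Yang \cite{PY} let the generator depend on the future values $Y(s+\delta(s))$ and $Z(s+\zeta(s))$. They assumed that the advanced times do not exceed $T+K$ and that, for some constant $M$,
\begin{equation}\label{PY}
\int_t^T\big[f(s+\delta(s))+f(s+\zeta(s))\big]ds\le M\int_t^{T+K}f(s)\,ds
\end{equation}
for all $t\in[0,T]$ and $f\ge0$. This says that the images of Lebesgue measure under the advanced times have bounded densities. More general anticipated BSDEs are treated in \cite{CY,CN,YE}. In particular, Cheng and Yang \cite{CY} allow dependence on the supremum of the future of $Y$. This is not available for Volterra equations, where $Y$ is defined only almost everywhere in time.

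Yong \cite{Yong} developed the theory of adapted M-solutions of backward stochastic Volterra integral equations (BSVIEs), and Wen and Shi \cite{WS} introduced their anticipated version (ABSVIEs). Yang and Guo \cite{YG} added averages over the future and studied
\begin{equation}\label{YG}
\begin{cases}
Y(t)=\varphi(t)+\int_t^Tg(\Lambda(t,s))\,ds-\int_t^TZ(t,s)\,dW(s),\quad t\in[0,T],\\
Y=\varphi\ \text{on }(T,T+K],\qquad Z=\eta\ \text{on }[0,T+K]^2\setminus[0,T]^2,
\end{cases}
\end{equation}
where $\lambda\in\mathbb R$ and
\begin{align*}
\Lambda(t,s)=\Big(&t,s,Y(s),Z(t,s),Z(s,t),Y(s+\delta(s)),Z(t,s+\zeta(s)),\\
&Z(s+\zeta(s),t),\int_s^{s+\delta(s)}e^{\lambda(s-r)}Y(r)\,dr,\\
&\int_s^{s+\zeta(s)}e^{\lambda(s-r)}Z(t,r)\,dr,\int_s^{s+\zeta(s)}e^{\lambda(s-r)}Z(r,t)\,dr\Big).
\end{align*}
Their Theorem 1 gives existence, uniqueness and stability in $L^2$ for Lipschitz generators and continuous $\delta,\zeta$ satisfying \eqref{PY}. Their results on comparison, regularity and games rest on it.

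Without anticipation, more is known. Wang \cite{Wang} constructed M-solutions in $L^p$ for $1<p<2$. Shi, Wang and Yong \cite{SWY} showed by an example that $L^p(\Omega\times[0,T])$ is not preserved when $p>2$, whereas Hamaguchi and Taguchi \cite{HT} estimated the $p$-th moments, $p\ge2$, of the $L^2$ norm in time. Singular Lipschitz coefficients were treated by Hamaguchi \cite{H21} in the convolution case, with an application to constant delays in \cite{H23}, and by Wang and Zheng \cite{WZ} without convolution structure. In these works the operators associated with $Y(s)$ and $Z(s,t)$ have small norm on short intervals.

In this paper we determine exactly which deterministic advances give a well-posed equation. We work in $L^p(\Omega;L^q(0,T+K))$, $1<p,q<\infty$, and consider
\begin{equation}\label{eq}
\begin{cases}
Y(t)=\varphi(t)+\int_t^Tg(t,s;Y,Z)\,ds-\int_t^TZ(t,s)\,dW(s),\quad t\in[0,T],\\
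Y=\varphi\ \text{on }(T,T+K],\qquad Z=\eta\ \text{on }[0,T+K]^2\setminus[0,T]^2,
\end{cases}
\end{equation}
where $g$ is Lipschitz with respect to given deterministic measures of bounded mass on the future $[s,T+K]$. Theorem \ref{th1} characterizes the measures for which \eqref{eq} is uniquely solvable for all such generators and all admissible data.

Theorem \ref{th3} specializes this to \eqref{YG}. For example, let $p=q=2$, and let $s+\delta(s)$ and $s+\zeta(s)$ be absolutely continuous and piecewise monotone. Then \eqref{YG} is well posed if and only if
\begin{equation}\label{L2test}
\sup_{0<t<T}\,t\int_t^T\frac{ds}{|1+\delta'(s)|}<\infty
\quad\text{and}\quad
\int_0^T\frac{ds}{|1+\zeta'(s)|}<\infty ,
\end{equation}
while \eqref{PY} asks both integrands to be bounded. Under \eqref{PY}, the exact range of exponents in $(1,\infty)^2$ is $1<p<\infty$, $1<q\le2$.

The main difficulty is that the necessary conditions only say that certain Volterra operators are bounded. Their norms need not be small on short intervals (Example \ref{ex2}), so the interval splitting of \cite{WZ,YG,Yong} does not give a contraction. We use instead that an advance only moves time forward. This forces the set where the occupation density is large to be thin at every scale near $0$, and a weight that is large on this set makes the operators small.

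Section \ref{sec2} collects the inequalities we need. Section \ref{sec3} states the criterion and proves sufficiency, and Section \ref{sec4} proves necessity. Section \ref{sec5} treats equation \eqref{YG}. Section \ref{sec6} gives the linear duality principle with average delay, a question raised in \cite[Remark 2]{YG}.

\section{Preliminaries}\label{sec2}

Let $W$ be an $m$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$, and put $\E_s=\E[\,\cdot\,|\mathcal F_s]$. Fix $T>0$, $K\ge0$, $S=T+K$ and $1<p,q<\infty$, with conjugate exponents $p',q'$. Let $\Delta=\{(t,s):0\le t\le s\le T\}$, and let $\dd_r$ be the unit mass at $r$. Functions given on part of $[0,S]$ or $[0,S]^2$ are extended by zero. We write $|\cdot|_a$ for the norm of $L^a(0,S)$, and
\[
\|f\|=\big(\E|f|_q^p\big)^{1/p},\qquad [z](t)=|z(t,\cdot)|_2 .
\]
A field $z(t,s)$ is \emph{progressive} if it is measurable for the product of the Borel $\sigma$-field in $t$ and the progressive $\sigma$-field in $(s,\omega)$. Fields of the form $\E_sF(t,s)$ are taken in a progressive version. We use the following spaces.
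\begin{itemize}
\item $\LL$ consists of the $\mathcal B([0,S])\otimes\mathcal F_S$-measurable $f$ with $\|f\|<\infty$. For such $f$, $f(t)\in L^{p\wedge q}(\Omega)$ for a.e.\ $t$.
\item $\LL_T$ consists of the $\mathcal B([0,S])\otimes\mathcal F_T$-measurable $f\in\LL$ that vanish on $(T,S]$.
\item $\HH$ consists of the pairs $(Y,Z)$ of a progressive $\mathbb R^n$-valued process and a progressive $\mathbb R^{n\times m}$-valued field with $\|Y\|+\|[Z]\|<\infty$.
\end{itemize}

We use the lattice Burkholder--Davis--Gundy inequality \cite[Theorem 1.1]{VY} for the space $L^q$. It states that if $U(t,u)$ is a progressive field and $U(t,\cdot)$ is a martingale starting at $0$ for a.e.\ $t$, then
\begin{equation}\label{BDG}
\Big\|\sup_{u\le S}|U(\cdot,u)|\Big\|\asymp\|U(\cdot,S)\|\asymp\big\|\langle U\rangle(\cdot,S)^{1/2}\big\|.
\end{equation}
Here $\langle U\rangle$ is the quadratic variation in $u$, and the constants depend only on $p,q$.

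\begin{lemma}\label{lem1}
There is a constant $c=c(p,q,n,m)\ge1$ with the following properties.

\noindent{\rm(i)} For $\xi\in\LL$ there is a unique progressive field $\ZZ\xi$ with $[\ZZ\xi]\in\LL$ and $\xi(t)=\E\xi(t)+\int_0^S\ZZ\xi(t,s)\,dW(s)$ for a.e.\ $t$. Moreover,
\[
\|[\ZZ\xi]\|+\Big\|\sup_{u\le S}|\E_u\xi|\Big\|\le c\|\xi\| .
\]
{\rm(ii)} For measurable $F\ge0$, $\ \big\|\int_0^S\E_sF(\cdot,s)\,ds\big\|\le c\,\big\|\int_0^SF(\cdot,s)\,ds\big\|$.
\end{lemma}
\begin{proof}
For finite sums $\xi(t)=\sum f_i(t)\xi_i$ with $f_i\in L^q(0,S)$ and $\xi_i\in L^p(\Omega,\mathcal F_S)$, (i) follows from martingale representation and \eqref{BDG}. These sums are dense in $\LL$, and \eqref{BDG} allows passage to the limit. For (ii), let $h\ge0$ belong to $L^{p'}(\Omega;L^{q'})$. Then
\[
\E\iint h(t)\,\E_sF(t,s)\,ds\,dt\le\E\int\Big(\sup_u\E_uh(t)\Big)\int F(t,s)\,ds\,dt .
\]
Apply H\"older's inequality and (i) with the exponents $p',q'$.
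\end{proof}

For a Borel function $k:[0,T]\times[0,S]\to[0,\infty]$ and $j=1,2$, let $N_j(k)\in[0,\infty]$ be the best constant in
\[
\Big|\Big(\int_0^Tk(t,\cdot)^jh(t)^j\,dt\Big)^{1/j}\Big|_{q'}\le N_j(k)\,|h|_{q'},\qquad h\ge0 .
\]
It is monotone, homogeneous and subadditive in $k$. By Tonelli's theorem and duality in $L^q$ and $L^q(L^2)$, these numbers are also the best constants in
\begin{equation}\label{dual}
\begin{aligned}
\Big|\int k(\cdot,r)f(r)\,dr\Big|_q&\le N_1(k)\,|f|_q,&&f\ge0,\\
\Big|\int k(\cdot,r)z(r,\cdot)\,dr\Big|_q&\le N_2(k)\,|[z]|_q,&&z\ge0 .
\end{aligned}
\end{equation}
Minkowski's inequality in $L^{q'/j}$ and H\"older's inequality give
\begin{equation}\label{row}
N_j(k)\le T^{1/j-1/q'}\operatorname*{ess\,sup}_t|k(t,\cdot)|_{q'}\qquad\text{if }j\le q',
\end{equation}
with equality when $j=q'=2$. The next lemma uses the classical rearrangement arguments of Hardy and Littlewood; see \cite[Chapter 2]{BS}.

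\begin{lemma}\label{lem2}
Let $k(t,r)$ be nonincreasing in $t$ and let $0<\vartheta<1$. If a Borel set $E$ satisfies $|E\cap[0,x]|\le\vartheta x$ for all $x>0$, then
\[
N_j\big(1_E(t)k(t,r)\big)\le\vartheta^{1/j-1/q'}N_j(k),\qquad j=1,2.
\]
\end{lemma}
\begin{proof}
Let $h^*$ be the nonincreasing rearrangement of $h\ge0$ on $[0,T]$, and put $\tilde h(t)=\vartheta^{1/j}h^*(\vartheta t)$ for $t\le T$. Then $|\tilde h|_{q'}\le\vartheta^{1/j-1/q'}|h|_{q'}$, and
\[
\int_0^x1_Eh^j\,dt\le\int_0^{\vartheta x}(h^*)^j\,dt=\int_0^x\tilde h^j\,dt,\qquad x\le T.
\]
Each superlevel set of $k(\cdot,r)^j$ is an interval starting at $0$. Integrating over the levels gives $\int1_Ek(t,r)^jh^j\,dt\le\int k(t,r)^j\tilde h^j\,dt$ for every $r$, and the claim follows.
\end{proof}

\section{Well-posedness of ABSVIEs}\label{sec3}

\begin{definition}
An \emph{advance kernel} is a deterministic Borel family of measures $\mu(s,\cdot)$, $s\in[0,T]$, such that $\mu(s,\cdot)$ is concentrated on $[s,S]$ and has mass at most a constant $M>0$. Its \emph{occupation measures} are
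\[
\nu_t(dr)=\int_t^T\mu(s,dr)\,ds,\qquad t\in[0,T].
\]
If $\nu_0$ is absolutely continuous, we say that $\mu$ has the \emph{occupation density} $\rho(t,r)=\limsup_{\ell\to\infty}\ell\,\nu_t((r-1/\ell,r])$.
\end{definition}

In that case $\nu_t(dr)=\rho(t,r)\,dr$ for each $t$. The function $\rho$ is Borel, nonincreasing in $t$, and zero for $r<t$. Also $\rho(t,\cdot)\uparrow\rho(0,\cdot)$ a.e.\ as $t\downarrow0$.

Fix advance kernels $\mu_1,\mu_2,\mu_3$. A \emph{generator} assigns to each $(Y,Z)\in\HH$ a progressive $\mathbb R^n$-valued field $g(t,s;Y,Z)$ on $\Delta$. Here $Y$ and $Z$ are functions rather than equivalence classes, since absolute continuity is not assumed in advance. We impose the following assumptions.
\begin{itemize}
\item[(A1)] The process $t\mapsto\int_t^T|g(t,s;0,0)|\,ds$ belongs to $\LL$.
\item[(A2)] There are $L>0$ and a probability measure $\pi$ on $[0,K]$ such that, for any $(Y,Z),(Y',Z')\in\HH$ with difference $(y,z)$, almost everywhere on $\Delta\times\Omega$,
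\begin{align*}
&|g(t,s;Y,Z)-g(t,s;Y',Z')|\le L\,\E_s\Big[\int|y(r)|\,\mu_1(s,dr)\\
&\qquad+\int|z(t,r)|\,\mu_2(s,dr)+\iint|z(r,t+\theta)|\,\pi(d\theta)\,\mu_3(s,dr)\Big].
\end{align*}
\end{itemize}
Equation \eqref{YG} needs only $\pi=\dd_0$. General $\pi$ is used in Section \ref{sec6}.

We call the data $(\varphi,\eta)$ \emph{admissible} if $\varphi\in\LL$, $1_{[0,T]}\varphi\in\LL_T$, $1_{(T,S]}\varphi$ is progressive, $\eta$ is a progressive field on $[0,S]^2\setminus[0,T]^2$ with $[\eta]\in\LL$, and $\varphi(t)=\E\varphi(t)+\int_0^t\eta(t,s)\,dW(s)$ for a.e.\ $t>T$. For $p=q=2$ this includes the data of \cite{YG}.

\begin{definition}
A pair $(Y,Z)\in\HH$ is an \emph{adapted M-solution} if \eqref{eq} holds almost everywhere and
\begin{equation}\label{M}
Y(t)=\E Y(t)+\int_0^tZ(t,s)\,dW(s)\qquad\text{for a.e. }t\in[0,S].
\end{equation}
The equation is \emph{well posed in $\HH$} if, for every generator satisfying (A1)--(A2) and all admissible data, it has an adapted M-solution that is unique up to null sets.
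\end{definition}

We can now state the main result.

\begin{theorem}\label{th1}
Let $1<p,q<\infty$ and let $\mu_1,\mu_2,\mu_3$ be advance kernels. Then \eqref{eq} is well posed in $\HH$ if and only if the kernels have occupation densities $\rho_1,\rho_2,\rho_3$ and
\begin{equation}\label{H}
N_1(\rho_1)<\infty,\qquad|\rho_2(0,\cdot)|_2<\infty,\qquad N_2(\rho_3)<\infty .
\end{equation}
In that case there is $C$, depending only on $p,q,n,m,T,K,L$ and the kernels, such that
\begin{equation}\label{est}
\|Y\|+\|[Z]\|\le C\Big(\|\varphi\|+\|[\eta]\|+\Big\|\int_\cdot^T|g(\cdot,s;0,0)|\,ds\Big\|\Big).
\end{equation}
If $(Y',Z')$ is the solution for a second triple $(g',\varphi',\eta')$ with the same $L$, then
\begin{equation}\label{stab}
\begin{aligned}
\|Y-Y'\|+\|[Z-Z']\|\le C\Big(&\|\varphi-\varphi'\|+\|[\eta-\eta']\|\\
&+\Big\|\int_\cdot^T|(g-g')(\cdot,s;Y,Z)|\,ds\Big\|\Big).
\end{aligned}
\end{equation}
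\end{theorem}

\begin{remark}\label{rem1}
Condition \eqref{H} does not involve $p$. For $q\le2$ it holds whenever all $\rho_i(0,\cdot)$ lie in $L^{q'}$, by \eqref{row}. For $q=2$ we have $N_2(\rho_3)=|\rho_3(0,\cdot)|_2$. For $q>2$, $N_2(\rho_3)<\infty$ forces $\rho_3=0$ a.e. Indeed, for $t>0$ a test function $h\in L^{q'}(0,t)\setminus L^2(0,t)$ makes $\int\rho_3(u,r)^2h(u)^2du$ infinite wherever $\rho_3(t,r)>0$.
\end{remark}

By a \emph{weight} we mean a deterministic Borel function $w$ on $[0,S]$ lying between two positive constants. We put
\[
k^w(t,r)=w(t)\,k(t,r)/w(r).
\]
The key to sufficiency is that, for occupation densities, finiteness of $N_1$ and $N_2$ already implies smallness in a suitable weight.

\begin{lemma}\label{lem3}
Let $\rho_1,\rho_3$ be occupation densities of advance kernels, and suppose that $N_1(\rho_1)+N_2(\rho_3)<\infty$. For every $a>0$ there is a weight $w$ such that $N_1(\rho_1^w)+N_2(\rho_3^w)\le a$.
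\end{lemma}
\begin{proof}
Let $M$ bound the masses of both kernels. For $R>\max(1,2M)$ put
\[
E=\{r\in[0,S]:\rho_1(0,r)+\rho_3(0,r)>R\},\qquad\vartheta=2M/R .
\]
Since $\mu_i(s,[0,x])=0$ for $s>x$, we have $\int_0^x\rho_i(0,r)\,dr\le Mx$. Hence
\begin{equation}\label{thin}
|E\cap[0,x]|\le\vartheta x\qquad\text{for all }x>0 .
\end{equation}
For $\beta>0$ let $w(t)=Re^{\beta t}$ on $E$ and $w(t)=e^{\beta t}$ off $E$. Let $(\rho,j)$ be $(\rho_1,1)$ or $(\rho_3,2)$. By Remark \ref{rem1} the second pair matters only if $q\le2$, so we may assume $j\le q'$. Separating the cases $r\notin E$; $r\in E$, $t\notin E$; and $r,t\in E$, we get
\[
\rho^w(t,r)\le R^2e^{-\beta(r-t)}1_{\{r\ge t\}}+R^{-1}\rho(t,r)+k_R(t,r),
\]
where $k_R(t,r)=1_E(t)1_E(r)\rho(t,r)$. By \eqref{row},
\[
N_j(\rho^w)\le T^{1/j-1/q'}R^2(q'\beta)^{-1/q'}+R^{-1}N_j(\rho)+N_j(k_R).
\]
If $j<q'$, Lemma \ref{lem2} and \eqref{thin} give $N_j(k_R)\le\vartheta^{1/j-1/q'}N_j(\rho)$. If $j=q'=2$, then $N_2(k_R)\le|1_E\rho_3(0,\cdot)|_2$, where $\rho_3(0,\cdot)\in L^2$ and $|E|\le\vartheta S$. In both cases $N_j(k_R)\to0$ as $R\to\infty$. Choose first $R$ and then $\beta$ large.
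\end{proof}

The fixed point argument needs less structure, so we give it for kernels that may be random, may depend on $t$, and need not have bounded mass.

\begin{proposition}\label{prop1}
Let {\rm(A1)--(A2)} hold with finite measures $\mu_i(\omega,t,s,\cdot)$ on $[s,S]$ that depend measurably on $(\omega,t,s)$. Suppose that $\int_t^T\mu_i(t,s,dr)\,ds=\rho_i(t,r)\,dr$ with jointly measurable $\rho_i$, and that:
\begin{itemize}
\item[\rm(B1)] $\rho_2$ is progressive, and $|\rho_2(t,\cdot)|_2\le\kappa$ for a constant $\kappa$ and all $(t,\omega)$;
\item[\rm(B2)] for every $a>0$ there is a weight $w$ with $N_1(\rho_1^w)+N_2(\rho_3^w)\le a$ a.s.
\end{itemize}
Then for all admissible data \eqref{eq} has a unique adapted M-solution in $\HH$, and \eqref{est}--\eqref{stab} hold.
\end{proposition}
\begin{proof}
Step 1: the basic estimate. Let $w$ be a weight with $N_1(\rho_1^w)+N_2(\rho_3^w)\le a$ a.s., and let $\sigma(t)\in[t,T]$ be a jointly measurable family of stopping times. Take two pairs in $\HH$ with difference $(y,z)$, and let $\hat g$ be the difference of the corresponding values of $g$. We claim that
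\begin{equation}\label{basic}
\Big\|w\int_\sigma^T|\hat g(\cdot,s)|\,ds\Big\|\le cL\Big(a\|wy\|+a\|w[z]\|+\Big\|w\int_\sigma^S\rho_2(\cdot,r)|z(\cdot,r)|\,dr\Big\|\Big).
\end{equation}
Indeed, $w(t)1_{\{s>\sigma(t)\}}$ can be moved inside $\E_s$ in (A2), and Lemma \ref{lem1}(ii) removes $\E_s$. Integration in $s$ turns $\mu_i$ into $\rho_i$, and only $r\ge\sigma(t)$ contributes. We then apply \eqref{dual}, for each $\omega$, to $\rho_1^w$ and $w|y|$, and to $\rho_3^w$ and $w(r)\bar z(r,t)$. Here $\bar z(r,t)=1_{\{t\le T\}}\int|z(r,t+\theta)|\,\pi(d\theta)$, and $[\bar z]\le[z]$ by Minkowski's inequality. This proves \eqref{basic}.

By (B2), $N_1(\rho_1)+N_2(\rho_3)$ is a.s.\ bounded by a constant, so \eqref{basic} applies with $w=1$ and $\sigma(t)=t$. Together with (A1) and (B1), it shows that $\int_\cdot^Tg(\cdot,s;Y,Z)\,ds$ lies in $\LL_T$ and depends only on the equivalence class of $(Y,Z)$.

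Step 2: reduction to one unknown. As Cheridito and Nam \cite{CN} do for BSDEs, we look for the terminal value of the martingale part. For $\xi\in\LL_T$ define $\Gamma\xi=(Y,Z)$ by $Y(t)=\E_t\xi(t)$ on $[0,T]$, $Z=\ZZ\xi$ on $[0,T]^2$, and $(Y,Z)=(\varphi,\eta)$ elsewhere. By Lemma \ref{lem1}, $\Gamma\xi$ lies in $\HH$, satisfies \eqref{M}, and
\[
\xi(t)=Y(t)+\int_t^TZ(t,s)\,dW(s),\qquad t\le T .
\]
Conversely, let $(Y,Z)\in\HH$ satisfy \eqref{M} and the terminal conditions. By \eqref{BDG} this formula defines $\xi\in\LL_T$, and $(Y,Z)=\Gamma\xi$. Thus adapted M-solutions correspond bijectively to fixed points in $\LL_T$ of
\[
\Phi\xi(t)=\varphi(t)+\int_t^Tg(t,s;\Gamma\xi)\,ds,\qquad t\le T .
\]

Step 3: contraction. Choose, in this order,
\[
\varepsilon=\frac1{6c^3L},\qquad\text{an integer }J>\frac{\kappa^2}{\varepsilon^2},\qquad R=\max\Big(1,\frac\kappa\varepsilon\Big),\qquad a=\frac{\varepsilon}{JR^J},
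\]
and take $w$ from (B2). Put $\sigma_J(t)=T$ and
\[
\sigma_j(t)=T\wedge\inf\Big\{u\ge t:\int_t^u\rho_2(t,r)^2dr\ge j\varepsilon^2\Big\},\qquad0\le j<J .
\]
These are stopping times, $\sigma_0(t)=t$, and $\int_{\sigma_j}^{\sigma_{j+1}}\rho_2(t,r)^2dr\le\varepsilon^2$ for $j<J$. For $D\in\LL_T$ let
\[
P_0(D)=\|wD\|,\qquad P_j(D)=\big\|w\,[1_{\{s>\sigma_j(t)\}}\ZZ D]\big\|\quad(1\le j\le J).
\]
Then $P_J=0$, and by Lemma \ref{lem1}, $P=\sum_{j<J}R^jP_j$ is an equivalent norm on $\LL_T$.

Let $D=\xi-\xi'$, $(y,z)=\Gamma\xi-\Gamma\xi'$ and $\hat D=\Phi\xi-\Phi\xi'=\int_\cdot^T\hat g\,ds$. Multiplication by $w(t)$ commutes with $\ZZ$ and with conditional expectation, so $\|wy\|+\|w[z]\|\le cP_0(D)$. The variable $\int_t^{\sigma_j}\hat g\,ds$ is $\mathcal F_{\sigma_j}$-measurable, so it does not contribute to $\ZZ\hat D(t,s)$ for $s>\sigma_j(t)$. Hence
\[
P_j(\hat D)\le c\Big\|w\int_{\sigma_j}^T|\hat g(\cdot,s)|\,ds\Big\|,\qquad0\le j<J .
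\]
Apply \eqref{basic}, split its last integral at $\sigma_{j+1}$, and use the Cauchy--Schwarz inequality on both parts. This gives
\[
P_j(\hat D)\le c^3L\big(aP_0(D)+\varepsilon P_j(D)+\kappa P_{j+1}(D)\big).
\]
Multiplying by $R^j$ and summing,
\[
P(\hat D)\le c^3L\big(aJR^J+\varepsilon+\kappa/R\big)P(D)\le\tfrac12P(D).
\]
So $\Phi$ has exactly one fixed point $\xi$.

Step 4: the estimates. We have $P(\xi)\le2P(\Phi0)$. By Step 1 applied to $\Gamma0$ and $(0,0)$, $\|\Phi0\|$ is bounded by the right side of \eqref{est}. Lemma \ref{lem1} now gives \eqref{est}. Finally, $(Y-Y',Z-Z')$ solves \eqref{eq} with data $(\varphi-\varphi',\eta-\eta')$ and generator
\[
(y,z)\mapsto g(t,s;Y,Z)-g'(t,s;Y-y,Z-z).
\]
This generator satisfies (A1)--(A2), and \eqref{est} for it is \eqref{stab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Under \eqref{H}, (B1) holds with $\kappa=|\rho_2(0,\cdot)|_2$, and (B2) is Lemma \ref{lem3}. Proposition \ref{prop1} gives sufficiency and both estimates. Necessity is Theorem \ref{th2} below.
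\end{proof}

\begin{remark}
Proposition \ref{prop1} contains the finite-dimensional case of \cite[Theorem 3.3]{WZ}. There $p=q=2$, $\mu_i=L_i(t,s)\dd_s$, (B1) holds, $L_1\in L^2(\Delta)$ and $N_2(L_3)<\infty$. It is also assumed that, for suitable finite partitions of $[0,T]$, the part of $L_3$ with $t,s$ in the same interval has arbitrarily small $N_2$. After refining the partition, the corresponding part of $L_1$ has small Hilbert--Schmidt norm, hence small $N_1$. Take $w=R^\ell$ on the $\ell$-th interval. The remaining part of $L_i^w$ is at most $L_i/R$, so (B2) holds.
\end{remark}

\begin{remark}
The bound on the mass cannot be dropped from Theorem \ref{th1}. For $\mu_1(s,\cdot)=s^{-1}\dd_s$, Hardy's inequality gives $N_1(\rho_1)<\infty$. But for $K=0$, $\varphi=1$ and $g=Y(s)/s$, a solution would have $\E Y(t)=T/t$, which is not in $L^q$.
\end{remark}

\section{Necessity of the conditions}\label{sec4}

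We take $n=m=1$. In other dimensions, place the examples in the first coordinate and use the first component of $W$. Put
\[
X_1(t,r)=Y(r),\qquad X_2(t,r)=Z(t,r),\qquad X_3(t,r)=Z(r,t).
\]
All our examples have the form
\begin{equation}\label{G}
g=g_0+G,\qquad G(t,s;Y,Z)=\E_s\int\big(|X_i(t,r)|\wedge b(t,s,r)\big)\,\mu_i(s,dr),
\end{equation}
where $g_0$ does not depend on $(Y,Z)$, and $b\ge0$ is deterministic, Borel, and bounded for each fixed $t$. They satisfy (A2) with $L=1$ and $\pi=\dd_0$.

\begin{theorem}\label{th2}
Let $1<p,q<\infty$, $i\in\{1,2,3\}$, and let $\mu_i$ be an advance kernel.

\noindent{\rm(i)} If $\mu_i$ has no occupation density, uniqueness fails for zero data and some generator \eqref{G} with $g_0=0$.

\noindent{\rm(ii)} If $\mu_i$ has an occupation density that violates the $i$-th condition in \eqref{H}, then there are a generator \eqref{G} satisfying {\rm(A1)} and admissible data, with $\varphi$ adapted, for which \eqref{eq} has no adapted M-solution in $\HH$.
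\end{theorem}
\begin{proof}
We omit the index $i$ from $\mu$, $\nu$ and $\rho$.

(i) Take a Lebesgue null Borel set $A$ with $\nu_0(A)>0$, and let $b=1_A(r)$. The zero pair is a solution. For a second one, start from $Y(t)=\nu_t(A)1_{\{t\le T\}}$, $Z=0$, and modify it on a null set so that $X_i(t,r)=1$ for $r\in A$. Then $G(t,s)=\mu(s,A)$, so \eqref{eq} and \eqref{M} hold a.e. The two solutions differ, since $\nu_t(A)>0$ for small $t$.

(ii) We use two elementary facts. First, a positive integral operator into $L^q$ with infinite norm maps some nonnegative element of its domain outside $L^q$. Indeed, take $\sum2^{-k}f_k$, where $f_k\ge0$ has norm at most $1$ and its image has norm at least $4^k$.

Second, if Borel functions satisfy $0\le u_\ell\uparrow u\notin L^q(0,T)$, there is a Borel map $\ell:[0,T]\to\mathbb N$ such that
\begin{equation}\label{sel}
u_*(t):=u_{\ell(t)}(t)\quad\text{is not in }L^q(0,T).
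\end{equation}
To see this, choose a finite-valued $v\notin L^q$ with $0\le v\le u$, and let $\ell(t)$ be the first index with $u_\ell(t)\ge v(t)/2$. Any larger $\ell(t)$ also works.

Since $\nu_t$ is absolutely continuous, changing $X_i$ on a null set changes $G$ only on a null set.

Case $i=1$. By \eqref{dual} there is $f\ge0$ in $L^q(0,S)$ with $\int\rho(\cdot,r)f(r)\,dr\notin L^q$. Apply \eqref{sel} to $u_\ell(t)=\int\rho(t,r)(f(r)\wedge\ell)\,dr$, and take $\varphi=f$, $\eta=0$, $g_0=0$, $b=\ell(t)$. A solution satisfies
\[
Y(t)=f(t)+\E_t\int_t^TG(t,s)\,ds,\qquad t\le T.
\]
Hence $Y\ge f$ a.e.\ on $[0,S]$. Inserting this in $G$ gives $Y\ge u_*$, which contradicts $Y\in\LL$.

Case $i=2$. Since $|\rho(t,\cdot)|_2\uparrow\infty$ as $t\downarrow0$, the map $h\mapsto\int\rho(\cdot,r)h(\cdot,r)\,dr$ from $L^q(L^2)$ to $L^q$ has infinite norm. Take a deterministic $h\ge0$ with $[h]\in L^q$ whose image is not in $L^q$. Put
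\begin{gather*}
h_\ell(t,r)=(h(t,r)\wedge\ell)\,1_{\{r>t,\ r\notin(T-1/\ell,T]\}},\\
u_\ell(t)=\int_t^T\!\!\int1_{\{r\ge s+1/\ell\}}h_\ell(t,r)\,\mu(s,dr)\,ds .
\end{gather*}
The point $r=T$ is $\nu_t$-null, and the diagonal $r=s$ contributes at most $M\int_t^Th(t,s)\,ds$. Therefore
\[
\lim_\ell u_\ell(t)\ge\int\rho(t,r)h(t,r)\,dr-M\sqrt T\,[h](t),
\]
and this increasing limit is not in $L^q$. For $t<T$ choose $\ell=\ell(t)>1/(T-t)$ as in \eqref{sel}. Take $\varphi=0$, $\eta(t,r)=h_\ell(t,r)$ for $t<T<r$, $\eta=0$ otherwise, and
\[
b=\ell\,1_{\{r\ge s+1/\ell\}},\qquad g_0(t,s)=\ell\,1_{\{s>T-1/\ell\}}\int_t^{T-1/\ell}h_\ell(t,r)\,dW(r).
\]
The field $g_0$ is progressive and satisfies (A1) by \eqref{BDG}. For a solution and a.e.\ $t<T$,
\begin{equation}\label{c2}
Y(t)+\int_t^T(Z-h_\ell)(t,r)\,dW(r)=\int_t^TG(t,s)\,ds .
\end{equation}
Fix such a $t$. Suppose that $Z(t,\cdot)=h_\ell(t,\cdot)$ a.e.\ on $(x,S]$, which is true for $x=T$, and let $x'=\max(t,x-1/\ell)$. Then $G(t,s)$ is deterministic for a.e.\ $s>x'$, so the right side of \eqref{c2} is $\mathcal F_{x'}$-measurable. Hence $Z(t,\cdot)=h_\ell(t,\cdot)$ a.e.\ on $(x',S]$. After finitely many steps this holds on $(t,S]$, and \eqref{c2} gives $Y(t)=u_*(t)$. This contradicts $Y\in\LL$.

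Case $i=3$. By \eqref{dual} there is a deterministic $z\ge0$ with $[z]\in L^q$ such that $v(t)=\int\rho(t,r)z(r,t)\,dr$ is not in $L^q(0,T)$. Put
\[
h(r,t)=z(r,2t)1_{\{2t\le r\wedge T\}},\qquad u_\ell(t)=\int_t^T1_{\{s\ge2t\}}\int(h(r,t)\wedge\ell)\,\mu(s,dr)\,ds .
\]
Then $[h]\le[z]$ and $u_\ell(t)\uparrow v(2t)1_{\{2t\le T\}}\notin L^q$. Choose $\ell(t)$ as in \eqref{sel}, and take
\[
\varphi(r)=\int_0^rh(r,t)\,dW(t),\qquad\eta=h,\qquad g_0=0,\qquad b=\ell(t)1_{\{s\ge2t\}} .
\]
These data are admissible by \eqref{BDG}. Let $(Y,Z)$ be a solution. Suppose that $Z(r,u)=h(r,u)$ for a.e.\ $(r,u)$ with $r>x$ and $u<r$, which is true for $x=T$. For $t\in(x/2,T]$ the generator involves $Z(r,t)$ only at $r\ge2t>x$. Thus $Y(t)=\varphi(t)+u_*(t)$ for a.e.\ such $t$. Since $u_*$ is deterministic, \eqref{M} shows that the supposition holds with $x/2$ in place of $x$. By induction $Y=\varphi+u_*$ a.e.\ on $(0,T]$, which contradicts $Y,\varphi\in\LL$.
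\end{proof}

\section{Pointwise and average advances}\label{sec5}

Let $\delta,\zeta\ge0$ be Borel functions on $[0,T]$ with $s+\delta(s)\le S$ and $s+\zeta(s)\le S$. As in \cite{PY} and in the adjoint equations of \cite{YG}, the generator of \eqref{YG} acts on its six advanced arguments as random variables, and its value is progressive. It is \emph{Lipschitz} if its increment is at most a constant times $\E_s$ of the sum of the absolute increments of the nine arguments. In this section, well-posedness of \eqref{YG} refers to all such generators satisfying (A1) and all admissible data.

\begin{theorem}\label{th3}
Let $1<p,q<\infty$. Equation \eqref{YG} is well posed in $\HH$ if and only if $q\le2$, the kernels $\dd_{s+\delta(s)}$ and $\dd_{s+\zeta(s)}$ have occupation densities $\rho^\delta$ and $\rho^\zeta$, and
\[
N_1(\rho^\delta)+|\rho^\zeta(0,\cdot)|_2+N_2(\rho^\zeta)<\infty .
\]
In that case \eqref{est}--\eqref{stab} hold.

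Suppose in addition that $s+\delta(s)$ and $s+\zeta(s)$ are absolutely continuous, and monotone on each interval of a finite partition of $[0,T]$. Then \eqref{YG} is well posed in $\HH$ if and only if $q\le2$ and
\begin{gather*}
\sup_{0<t<T}t^{q'-1}\int_t^T\frac{ds}{|1+\delta'(s)|^{q'-1}}<\infty,\\
\int_0^T\frac{ds}{|1+\zeta'(s)|}<\infty,\qquad
\sup_{0<t<T}t^{q'/2-1}\int_t^T\frac{ds}{|1+\zeta'(s)|^{q'-1}}<\infty .
\end{gather*}
For $q=2$ this is \eqref{L2test}.
\end{theorem}
\begin{proof}
A Lipschitz generator satisfies (A2) with $\pi=\dd_0$ and
\[
\mu_1=\dd_s+\dd_{s+\delta(s)}+1_{[s,S]}\,dr,\qquad\mu_2=\mu_3=\dd_s+\dd_{s+\zeta(s)}+1_{[s,S]}\,dr .
\]
The first and third summands have bounded occupation densities. For $q\le2$, sufficiency therefore follows from \eqref{row} and Theorem \ref{th1}.

For necessity, apply Theorem \ref{th2} to $\dd_{s+\delta(s)}$ with $i=1$, to $\dd_{s+\zeta(s)}$ with $i=2,3$, and to $\dd_s$ with $i=3$. Each resulting generator \eqref{G} is a Lipschitz function of a single argument of $\Lambda$. By Remark \ref{rem1}, the last choice excludes $q>2$.

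For the second assertion, let $\tau$ be either advanced time. If $\tau'=0$ on a set of positive measure, the image of that set is null. Then there is no occupation density, and the corresponding integrals are infinite for small $t$. Otherwise $\tau$ has an absolutely continuous inverse on each interval $I$ of the partition. The occupation density is then a.e.\ equal to $\sum_I\rho_I$, where $\rho_I(t,\cdot)$ vanishes off $\tau(I)$ and
\[
\rho_I(t,\tau(s))=1_{\{t<s\}}/|\tau'(s)|,\qquad s\in I .
\]
By a change of variables, $|\rho(0,\cdot)|_2^2\asymp\int_0^T|\tau'|^{-1}ds$ and
\[
\Big|\Big(\int_0^T\rho(t,\cdot)^jh(t)^jdt\Big)^{1/j}\Big|_{q'}^{q'}\asymp\int_0^T|\tau'(s)|^{1-q'}\Big(\int_0^sh^j\,dt\Big)^{q'/j}ds ,
\]
with constants depending only on $q$ and the number of intervals. We now use Muckenhoupt's theorem \cite{Mu}: for $1\le a<\infty$ and $u\ge0$, the inequality $\int_0^Tu(s)(\int_0^sf)^a\,ds\le C\int_0^Tf^a$ holds for some $C$ and all $f\ge0$ if and only if $\sup_tt^{a-1}\int_t^Tu<\infty$. Taking $a=q'/j$ and $f=h^j$ completes the proof.
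\end{proof}

Under \eqref{PY} both densities are bounded. So the case $p=q=2$ contains \cite[Theorem 1]{YG}. The estimates there omit $\eta$ on $(T,S]\times[0,T]$, and this part is controlled by $\varphi$ through Lemma \ref{lem1}.

\begin{example}\label{ex1}
Let $T=1$, $K=0$, $\alpha,\gamma\ge1$, and
\[
s+\delta(s)=1-\frac{1-s^\alpha}{\alpha},\qquad s+\zeta(s)=1-\frac{1-s^\gamma}{\gamma}.
\]
By Young's inequality, $\delta,\zeta\ge0$. Condition \eqref{PY} holds only for $\alpha=\gamma=1$, when there is no anticipation. By Theorem \ref{th3}, for $q=2$ the equation is well posed exactly when $\alpha\le3$ and $\gamma<2$. For $1<q<2$ it is well posed exactly when $\alpha\le1+q$ and $\gamma\le1+q/2$.
\end{example}

\begin{example}\label{ex2}
Let $T=1$, $K=0$, $q=2$ and $\zeta=0$. Define $\tau(s)=s+\delta(s)$ by $\tau(0)=0$ and, for $a=2^{-k}$ with $k\ge1$,
\[
\tau(a)=a,\qquad\tau(3a/2)=2a-a^3/2,\qquad\tau(2a)=2a,
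\]
with linear interpolation. The slopes on $[a,2a]$ are $2-a^2$ and $a^2$, so $\int_a^{2a}ds/\tau'\le1/a$. Thus \eqref{L2test} holds and \eqref{YG} is well posed.

Let $f$ be the indicator of $[2a-a^3/2,2a]$. Then $|f|_2^2=a^3/2$, and $\int_t^1f(\tau(s))\,ds=a/2$ for $t\le3a/2$. Hence the operator $f\mapsto\int_\cdot^1f(\tau(s))\,ds$ has norm at least $\sqrt3/2$ on $L^2(0,x)$ for every $x>0$. For $g=2\E_sY(\tau(s))$ the Picard map is therefore not an $L^2$ contraction on any interval starting at $0$.
\end{example}

\section{Duality for Volterra equations with average delay}\label{sec6}

Let $p=q=2$ and $n=m=1$. Let $\pi$ be a probability measure on $[0,K]$, and let $A(t,s,\theta)$ and $B(t,s,\theta)$ be bounded and measurable for the product of the Borel $\sigma$-field in $(t,\theta)$ and the progressive $\sigma$-field in $(s,\omega)$. Consider
\begin{equation}\label{fwd}
\begin{aligned}
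X(t)=\psi(t)&+\int_0^t\!\!\int A(t,s,\theta)X(s-\theta)\,\pi(d\theta)\,ds\\
&+\int_0^t\!\!\int B(t,s,\theta)X(s-\theta)\,\pi(d\theta)\,dW(s),\qquad t\in[0,T],
\end{aligned}
\end{equation}
with $X=0$ at negative times. Taking for $\pi$ a mixture of $\dd_0$, $\dd_d$ and the uniform law on $[0,d]$ allows the present state, a pointwise delay and the average delay $\int_{-d}^0e^{\lambda\theta}X(s+\theta)\,d\theta$ in both coefficients. Pointwise delays were treated in \cite{H23,YG}, and integral delays for integro-differential equations in \cite{H21}. The computation below follows \cite{Yong}, and Theorem \ref{th1} supplies the adjoint solution.

\begin{proposition}
Let $\varphi\in\LL_T$, $\eta=0$ and
\[
g(t,s;Y,Z)=\int1_{\{t+\theta\le s\}}\big(A(s,t+\theta,\theta)Y(s)+B(s,t+\theta,\theta)Z(s,t+\theta)\big)\pi(d\theta).
\]
Then \eqref{eq} has a unique adapted M-solution in $\mathcal H^{2,2}$. If $\psi$ and $X$ are progressive, square integrable and satisfy \eqref{fwd}, then
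\[
\E\int_0^T\varphi(t)X(t)\,dt=\E\int_0^T\psi(t)Y(t)\,dt .
\]
\end{proposition}
\begin{proof}
The generator satisfies (A1)--(A2) with $\mu_1=\mu_3=\dd_s$ and $\mu_2=0$, so Theorem \ref{th1} applies. By \eqref{fwd}, \eqref{M} and the It\^o isometry, $\E[Y(s)(X(s)-\psi(s))]$ equals
\[
\E\int_0^s\!\!\int\big(A(s,u,\theta)Y(s)+B(s,u,\theta)Z(s,u)\big)X(u-\theta)\,\pi(d\theta)\,du
\]
for a.e.\ $s$. Integrate in $s$, substitute $u=t+\theta$ and use Fubini's theorem:
\[
\E\int_0^TY(X-\psi)\,ds=\E\int_0^TX(t)\int_t^Tg(t,s;Y,Z)\,ds\,dt=\E\int_0^TX(Y-\varphi)\,dt .
\]
The last equality holds because $X(t)$ is orthogonal to $\int_t^TZ(t,s)\,dW(s)$. Cancelling $\E\int_0^TXY\,dt$ gives the claim.
\end{proof}

\end{document}
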